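# Likelihood-Trained Splines and the Exact Worst-Case Size of Their Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

SPICE (Diamant et al., 2023) fits a spline with learned knots by maximum likelihood and thresholds it to obtain conformal prediction sets. Its splines can express any union of $M$ intervals with $4M+2$ knots. We ask how many knots are needed before *training* yields sets as small as the best such union, without smoothness assumptions.

The answer depends on the degree. At degree zero, $\Theta(\alpha MH/\varepsilon^2)$ knots are necessary and sufficient, where $\alpha$ is the miscoverage, $\varepsilon$ is the coverage slack, and $H$ is the negative conditional entropy. At every positive degree, no number of knots suffices. For bounded densities on $[0,1]$, an arbitrarily short interval can have the required coverage while the optimal linear spline returns half of the range, and the optimal quadratic spline two thirds.

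For splines that may jump at their knots, we determine the worst-case size exactly for every degree, in terms of one node and one weight of Gauss-type quadrature. The lower bound also holds for the continuous splines of SPICE. Finally, we show that a different way of extracting sets from the same fitted spline removes the loss.

**Table 1:** Worst-case size $\Phi_n(a)$ of the sets of a likelihood-optimal spline of degree $n$ with many knots, when the benchmark has size $a\le\omega_n$. For $a\ge\omega_n$ the worst case is the whole range. The constants are defined in Section 2.1.

| Degree $n$ | Node $e_n$ | Weight $\omega_n$ | $\Phi_n(a)$ |
|---|---|---|---|
| 0 | $1$ | $1$ | $a$ |
| 1 | $1/2$ | $1/2$ | $1/2+a$ |
| 2 | $1/3$ | $1/4$ | $2/3+4a/3$ |
| 3 | $(3-\sqrt3)/6$ | $1/6$ | $\approx 0.789+1.268a$ |
| 4 | $(4-\sqrt6)/10$ | $1/9$ | $\approx 0.845+1.395a$ |

## 1 INTRODUCTION

Conformal prediction guarantees coverage for any fitted model, so methods are compared by the size of their sets. A common design trains a conditional density by likelihood and reports a level set. The usual justification is that level sets of the true density are optimal. This says little about a model that cannot approximate the truth.

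SPICE offers a second justification: a spline with few knots can express any union of a few intervals (Diamant et al., 2023, Theorem 2). That property holds however complicated the true density is. It suggests that a spline with enough knots should compete with all such unions even when it is a poor density estimate. However, likelihood decides where the knots and heights go. In this work we determine what that decision guarantees.

### 1.1 Conformal Prediction Background

Let $Y\in[0,1]$ have conditional density $f_x$ and conditional law $P_x$ given $X=x$. Let $g_x$ be a fitted conditional density, with law $G_x$. We condition on the training data throughout and write $|\cdot|$ for Lebesgue measure.

A *level set* with threshold $t>0$ and tie probability $u\in[0,1]$ is
$$
C(x)=\{y: g_x(y)>t,\ \text{ or }\ g_x(y)=t\text{ and }U\le u\},
$$
where $U$ is an independent uniform variable. Its *coverage* is $\mathbb P(Y\in C(X))$ and its *size* is $\mathbb E|C(X)|$. The choices $u=0,1$ give deterministic sets.

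SPICE-ND uses the score $-g_x(y)$ and selects one threshold by split conformal calibration. SPICE-HPD returns a level set whose threshold depends on $x$.

### 1.2 The Size Benchmark

Following Gao et al. (2025), we compare with unions of intervals at a slightly higher coverage. Let $\mathcal I_M$ be the unions of at most $M\ge1$ intervals, and put
$$
\mathrm{OPT}_M(\beta)=\inf\{\mathbb E|A(X)|:\ A(x)\in\mathcal I_M,\ \mathbb P(Y\in A(X))\ge\beta\}.
$$
The competitor may depend on $x$ in any measurable way. Our only distributional assumption is
$$
H=\mathbb E\log f_X(Y)<\infty .
$$
We always have $H\ge0$, and $H\le\log B$ if the densities are bounded by $B$.

Our contributions are as follows:

- We bound the size of every level set of a nearly likelihood-optimal spline by $\Phi_n(\mathrm{OPT}_M)$, with explicit slack (Theorem 1).
- We show that $\Phi_n(a)$ cannot be lowered for any $n\ge1$ or any $a$, however many knots are used (Theorem 2).
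- We determine the slack at degree zero up to an absolute constant (Theorem 3).
- We show that splines of every degree estimate the probabilities of all sets in $\mathcal I_M$, which is enough to recover the benchmark (Theorem 4).

## 2 PREDICTION SETS OF LIKELIHOOD-TRAINED SPLINES

### 2.1 Overview

Let $\Pi_n$ denote the polynomials of degree at most $n$. Suppose a positive polynomial $g\in\Pi_n$ is the maximum likelihood fit to $f$ on one piece. The likelihood equations say that
$$
\int \pi\,\frac fg=\int\pi\qquad\text{for all }\pi\in\Pi_n .
$$
Thus $f/g$ acts as a quadrature rule, and the worst sets come from the extreme rules.

A *rule* will mean a finitely supported probability measure on $[0,1]$ that integrates $\Pi_n$ as Lebesgue measure does. We use the following classical rules (Davis and Rabinowitz, 1984, §2.7).

- For $n=2m-1$, the Gauss rule $\nu^e$ has $m$ nodes, all interior. The Lobatto rule $\nu^\omega$ has nodes $0$, $1$ and $m-1$ interior nodes, with weight $1/(m(m+1))$ at $1$.
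- For $n=2m$, the Radau rule $\nu^e=\nu^\omega$ has the node $1$ and $m$ interior nodes, with weight $1/(m+1)^2$ at $1$.

Let $e_n$ be the smallest node of $\nu^e$ and let $\omega_n=\nu^\omega(\{1\})$. Define
$$
\Phi_n(a)=\min\Big\{1,\ 1-e_n+\frac{e_n}{\omega_n}\,a\Big\},
\qquad
\Psi_n(z)=\omega_n\Big(1-\frac{1-z}{e_n}\Big).
$$
For $z\in[0,1]$, we have $\Psi_n(z)\le a$ if and only if $z\le\Phi_n(a)$. The upper bound rests on the following lemma.

**Lemma 1.** *Let $p\in\Pi_n$, and let $C$ be the subset $\{p>0\}$ or $\{p\ge0\}$ of $[0,1]$. There is $q\in\Pi_n$ with $q\le\mathbf 1_C$ almost everywhere on $[0,1]$ and $\int_0^1q\ge\Psi_n(|C|)$.*

The proof is in Appendix A.1.

### 2.2 Conditional Density Estimation

We count pieces, so a spline with $K$ knots has $k=K-1$ pieces. There are two classes.

- $\mathcal J_{n,k}$ consists of the functions on $[0,1]$ that equal $\max(p_i,0)$, with $p_i\in\Pi_n$, on each of at most $k$ intervals partitioning $[0,1]$. The knots are free and jumps are allowed.
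- $\mathcal S_{n,k}$, for $n\ge1$, consists of the members that are continuous and positive at their knots. This is the SPICE class, without the minimum knot spacing used in its implementation.

We measure loss by
$$
D(f,g)=\int_0^1\varphi(f,g),\qquad \varphi(a,b)=a\log\frac ab-a+b\ge0,
$$
and write $D(f,\mathcal G)=\inf_{g\in\mathcal G}D(f,g)$. For densities, $D$ is the Kullback–Leibler divergence. Normalizing $g$ never increases $D$, so minimizing $D$ over either class is population maximum likelihood.

The *likelihood gap* of a model $g_x\in\mathcal G$ is
$$
\eta(\mathcal G)=\mathbb E\big[D(f_X,g_X)-D(f_X,\mathcal G)\big].
$$
It collects the errors due to the encoder, the training sample and the optimizer. It excludes the approximation error of the spline class, so it can vanish when $g$ is far from $f$.

### 2.3 The Worst-Case Size

**Theorem 1.** *Let $n\ge0$, let $g_x\in\mathcal J_{n,k}$ be a conditional density, and put*
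$$
\Delta=\eta(\mathcal J_{n,k})+\frac{(2M+1)H}{k}.
$$
*If a level set $C$ has coverage $1-\alpha$, and $0<\varepsilon\le\alpha$ satisfies $\varepsilon^2\ge8\alpha\Delta$, then*
$$
\mathbb E|C(X)|\le\Phi_n\big(\mathrm{OPT}_M(1-\alpha+\varepsilon)\big).
$$

One fitted model satisfies this for all $M$ and all thresholds at once. Applied to a single conditional law $P_x$, the theorem also bounds the HPD set at $x$ in terms of its conditional coverage. For the negative density score it gives the following.

**Corollary 1.** *Calibrate at nominal coverage $1-\alpha$ on $N$ independent samples, breaking ties by $U$. Put $\lambda_N=\sqrt{\log(1/\delta)/(2N)}+2/N$. Suppose $\varepsilon>0$, $\varepsilon^2\ge8\alpha\Delta$ and $\varepsilon+\lambda_N\le\alpha$. With probability at least $1-\delta$, the conformal set has size at most $\Phi_n(\mathrm{OPT}_M(1-\alpha+\varepsilon+\lambda_N))$.*

Both are proved in Appendix A.3. Since $\Phi_0(a)=a$, a histogram with learned bin edges meets the benchmark. For $n\ge1$ the bound is at least $1/2$, and the next theorem shows that this loss occurs. It needs no covariates, so it applies to both SPICE scores.

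**Theorem 2.** *Let $n\ge1$, $\alpha\in(0,1/2)$, $a\in(0,1)$ and $\gamma>0$. Let $\mathcal G$ be either $\mathcal S$ or $\mathcal J$. There are $B,k_0,\varepsilon_0>0$ such that, for every $k\ge k_0$, some density $f$ with $1/B\le f\le B$ has these properties.*

1. *The interval $[0,a]$ has probability at least $1-\alpha+\varepsilon_0$.*
2. *If a density $g\in\mathcal G_{n,k}$ satisfies $D(f,g)\le D(f,\mathcal G_{n,k})+\varepsilon_0$, then each of its level sets with coverage at least $1-\alpha-\varepsilon_0$ has size at least $\Phi_n(a)-\gamma$.*

The proof is in Appendix A.4. Neither $B$ nor $\varepsilon_0$ depends on $k$. Hence $H/k\to0$ along these examples, and Theorems 1 and 2 match for the class $\mathcal J$.

### 2.4 The Number of Knots at Degree Zero

With zero likelihood gap, Theorem 1 needs slack at most $5\sqrt{\alpha MH/k}$. The dependence on all four parameters is sharp.

**Theorem 3.** *Let $0<\alpha\le1/4$, $H_0\ge7$ and $k\ge MH_0/(4\alpha)$. There is a density with $H\le H_0$ whose maximum likelihood fit in $\mathcal J_{0,k}$ is unique almost everywhere, and for which the fitted level set $C$ of coverage $1-\alpha$ satisfies*
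$$
\mathbb E|C|>\mathrm{OPT}_M\Big(1-\alpha+\tfrac18\sqrt{\alpha MH_0/k}\Big).
$$

The proof is in Appendix A.5. In this range, expressing a union of $M$ intervals takes $O(M)$ knots, while matching it through likelihood takes $\Theta(\alpha MH/\varepsilon^2)$.

### 2.5 Recovering Small Sets at Every Degree

The splines in Theorem 2 still contain the information needed for small sets.

**Theorem 4.** *Let $k\ge3$, let $\mathcal G$ be either $\mathcal S$ or $\mathcal J$, and let $g_x\in\mathcal G_{n,k}$ be a conditional density. Put $\Delta'=\eta(\mathcal G_{n,k})+(4M+3)H/(k-2)$. Then*
$$
\mathbb E\sup_{A\in\mathcal I_M}|P_X(A)-G_X(A)|^2\le\Delta'/2 .
$$
*For $t>0$, let $\hat A(x)$ be a measurable maximizer of $G_x(A)-t|A|$ over $\mathcal I_M$. If $\hat A$ has coverage $1-\alpha$, then*
$$
\mathbb E|\hat A(X)|\le\mathrm{OPT}_M\big(1-\alpha+\sqrt{2\Delta'}\big).
$$

The proof is in Appendix A.6. A level set maximizes the same objective over *all* sets. Limiting the number of components is therefore enough to remove the loss, without retraining.

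## 3 RELATED WORK

Diamant et al. (2023) introduced SPICE and proved approximation and expressiveness theorems. Their optimality statements use the oracle argument of Sadinle et al. (2019) and the consistency result of Izbicki et al. (2022). Quantitative size guarantees for conformal density level sets go back to Lei et al. (2013). Ohn (2026) gives minimax rates under smoothness and margin conditions, and Li (2026) bounds excess length by the $L^1$ density error. These bounds become small when the fit approaches the true density. Theorem 1 requires only that it approach the best spline.

Scott and Nowak (2006) studied minimum volume sets within a restricted class. Gao et al. (2025) brought this benchmark to conformal prediction, with a score built by dynamic programming for a given $M$ and $\alpha$. Their regression guarantee assumes that the fitted conditional law is $\delta$-accurate on $\mathcal I_M$ with probability $1-\delta$. By Markov's inequality, Theorem 4 verifies that assumption for a fitted SPICE model with $\delta=(\Delta'/2)^{1/3}$. At degree zero, Theorem 1 shows that no special score is needed. Accuracy on unions of intervals is also central to the piecewise polynomial estimators of Chan et al. (2013), which enforce it directly.

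The closest idea to our upper bounds is due to Błasiok et al. (2023). They argue that a failure of multicalibration would let a slightly larger model achieve a smaller loss, which can happen for only a few model sizes. We use the same strategy, with a knot removal lemma that covers every size. Theorem 4 is a direct adaptation. The degree-zero case of Theorem 1 also reflects the principle that calibration and multiaccuracy imply good decisions (Gopalan et al., 2023). Splines of positive degree need not be calibrated, and Theorems 1 and 2 quantify the consequence.

The inequality $\max\pi\le\omega_n^{-1}\int_0^1\pi$ for nonnegative $\pi\in\Pi_n$ is due to Lukács (1918). Arestov and Raevskaya (1997) found the least measure of the set on which a polynomial of mean zero is nonnegative. Lemma 1 interpolates between extremal problems of these two kinds. The objective in Theorem 4 is the excess mass of Müller and Sawitzki (1991).

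## 4 EXAMPLES

### 4.1 One Linear Piece

Let $\rho$ be the uniform density on $[1/2-s,1/2+s]$. Let $g(y)=1+\delta(y-1/2)$ with $0<\delta<2$, and put $f=\rho g$. Since $\rho$ has mean $1/2$, the likelihood equations hold, and $g$ is the optimal line. Its level sets grow leftward from $1$. They must reach length $1/2-s$ before covering any mass, although an interval of length $2s$ covers all of it.

A few more knots would repair this example. The proof of Theorem 2 repeats such patterns and separates them by narrow spikes. Fitting the spikes gains so much likelihood that almost no knots remain for repairs.

### 4.2 Comparing Degrees on One Distribution

Take $\alpha=0.1$ and $a=\gamma=0.01$ in Theorem 2. At 90% coverage, optimal linear SPICE has size at least $0.5$ on its hard density, and optimal quadratic SPICE has size at least $0.67$ on its own. On the same densities and with the same large number of pieces, Theorem 1 gives size at most $0.01$ at degree zero.

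## 5 DISCUSSION

These are worst-case results, and they do not conflict with the benchmark performance reported for SPICE. The hard densities are uniformly bounded but have on the order of $k$ spikes. They depend on $k$, so Theorem 2 does not cover choosing $k$ by validation. The positive results need learned knots and do not apply to histograms with fixed bins.

Two limitations remain. First, we do not bound the likelihood gap reached by a particular network or optimizer. Second, Theorem 1 measures that gap against splines with jumps, even when the model is continuous. For a model that is optimal only within $\mathcal S_{n,k}$, we have proved that the worst case is at least $\Phi_n$. We have not determined whether it is larger. Theorem 4 has no such restriction.

## 6 CONCLUSION

Likelihood training followed by thresholding competes with all unions of $M$ intervals, uniformly over densities of bounded $H$, exactly when the spline has degree zero. At positive degree the worst-case size is governed by Gauss-type quadrature, and more knots do not reduce it. Limiting the number of intervals extracted from the spline restores the guarantee.

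# Supplementary Materials

## A PROOFS

We drop the subscript $n$ from $e,\omega,\Phi,\Psi$. We use the elementary bounds
$$
b/2-a\le\varphi(a,b)\le(a-b)^2/b. \tag{1}
$$
The first follows by minimizing $\varphi(a,b)-b/2$ at $b=2a$. The second follows from $\log z\le z-1$.

### A.1 Proof of Lemma 1

We first record two facts.

**(Q1)** If $\pi\in\Pi_n$ is nonnegative on $[0,1]$, then $\int_0^1\pi\ge\omega\max_{[0,1]}\pi$.

**(Q2)** For each $c\in[0,1]$, some rule has all its nodes at distance at least $e/2$ from $c$. For $c\in\{0,1\}$, the distance can be taken to be $e$.

Given $b\in[0,1]$, place affine copies of a rule on $[0,b]$ and $[b,1]$, with masses $b$ and $1-b$. The result is again a rule.

Use $\nu^\omega$, with both maps sending $1$ to $b$. The new rule has mass at least $\omega$ at $b$, which proves (Q1).

Now use $\nu^e$, with both maps sending $0$ to $b$. The new rule has no node in $(b(1-e),\,b(1-e)+e)$. This interval can be centered at any $c\in[e/2,1-e/2]$. For the remaining $c$, including $0$ and $1$, use $\nu^e$ or its reflection. This proves (Q2).

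*Proof of Lemma 1.* If $|C|\le1-e$, take $q=0$. If $|C|=1$, take $q=1$. Otherwise $p$ is nonconstant. Let $Z$ be the closure of $\{p<0\}\cap[0,1]$, so that $0<|Z|=1-|C|<e$.

The components $Z_i$ of $Z$ are disjoint nondegenerate intervals. Their endpoints in $(0,1)$ are roots of $p$, so there are at most $n$ such endpoints. Define
$$
(R_i,d_i)=
\begin{cases}
(y,\ |Z_i|)&\text{if }0\in Z_i,\\
(1-y,\ |Z_i|)&\text{if }1\in Z_i,\\
((y-c_i)^2,\ |Z_i|^2/4)&\text{otherwise, with }c_i\text{ the midpoint of }Z_i.
\end{cases}
$$
Then $R=\prod_iR_i$ and $Q=\prod_i(R_i-d_i)$ belong to $\Pi_n$. On $[0,1]$, the factor $R_i-d_i$ is nonpositive exactly on $Z_i$. Hence $Q\le0$ on $Z$ and $0\le Q\le R$ off $Z$. So $q=Q/\max_{[0,1]}R$ satisfies $q\le\mathbf 1_C$ almost everywhere.

Put $a_i=d_i/R_i$. At each point, at most one $a_i$ exceeds $1$. It follows that $\prod_i(1-a_i)\ge1-\sum_ia_i$. This is the usual product inequality when all $a_i\le1$, and if $a_j>1$ the product is at least $1-a_j$. Therefore
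$$
Q\ge R-\sum_ia_iR\quad\text{on }[0,1].
$$

Each $a_iR$ belongs to $\Pi_n$. By (Q2) and $|Z_i|<e$, for each $i$ there is a rule on whose nodes $a_i\le|Z_i|/e$. Integrating with that rule gives $\int a_iR\le(|Z_i|/e)\int R$. With (Q1), we obtain
$$
\int Q\ge\Big(1-\frac{|Z|}e\Big)\int R\ge\Psi(|C|)\max_{[0,1]}R.\qquad\square
$$

### A.2 Removing Knots

**Lemma 2.** *Let $f$ be a density with $H_f=\int f\log f<\infty$, and let $r\ge1$. Then*
$$
D(f,\mathcal J_{n,k})-D(f,\mathcal J_{n,k+r})\le\frac{(r+1)H_f}{k},
$$
*and, for $k\ge3$,*
$$
D(f,\mathcal S_{n,k})-D(f,\mathcal S_{n,k+r})\le\frac{(r+3)H_f}{k-2}.
$$

*Proof.* Take $g\in\mathcal J_{n,k+r}$, subdivided to have exactly $k+r$ pieces. It contains $\lfloor(k+r)/(r+1)\rfloor\ge k/(r+1)$ disjoint blocks of $r+1$ consecutive pieces. Since $\int\varphi(f,1)=H_f$, some block $I$ has $\int_I\varphi(f,1)\le(r+1)H_f/k$. Replace $g$ by $1$ on $I$. This leaves $k$ pieces and, as $\varphi\ge0$, raises the loss by at most that amount.

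For $\mathcal S$, use blocks of $r+3$ pieces, of which there are at least $(k-2)/(r+3)$. Replace the chosen block by three pieces: the constant $1$, and two linear ramps joining it to the positive values at the ends. The loss on the ramps tends to zero with their lengths. $\square$

### A.3 Proof of Theorem 1 and Corollary 1

Fix $x$ with finite loss and suppress it. Take $A\in\mathcal I_M$, and let $C$ be $\{g>t\}$ or $\{g\ge t\}$. Write $g=\max(p,0)$ with $p$ piecewise polynomial.

Apply Lemma 1 to $p-t$ on each piece, after rescaling. Since $\Psi$ is affine, we obtain a piecewise polynomial $q$ on the same pieces with
$$
q\le\mathbf 1_C\ \text{ a.e.},\qquad\int q\ge\Psi(|C|).
$$
For $0<s\le1/2$, put $z=\mathbf 1_A-q$ and
$$
h=\max(p+stz,\,0)\in\mathcal J_{n,k+2M}.
$$

Where $g>0$, we have $t/g\ge1$ on $A\setminus C$ and $t/g\le1$ on $C\setminus A$. Hence
$$
\frac{p+stz}{g}\ge1+\frac{st}{g}(\mathbf 1_A-\mathbf 1_C)\ge1+s(\mathbf 1_A-\mathbf 1_C)>0,
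$$
and $h=g+stz$ there. Where $g=0$, we are outside $C$, so $z\ge0$ and $h\le stz$. Thus
$$
\int(h-g)\le st\big(|A|-\Psi(|C|)\big).
$$

Finite loss implies $f=0$ almost everywhere on $\{g=0\}$. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we get
$$
\begin{aligned}
D(f,g)-D(f,h)&=\int f\log\frac hg-\int(h-g)\\
&\ge s\big[P(A)-P(C)\big]-s^2P(A\triangle C)+st\big[\Psi(|C|)-|A|\big].
\end{aligned}
\tag{2}
$$
By Lemma 2, the left side is at most $D(f,g)-D(f,\mathcal J_{n,k})+(2M+1)H_f/k$.

Now let $A(x)$ have coverage at least $1-\alpha+\varepsilon$, and average over $X$ and $U$. Both sets have miscoverage at most $\alpha$, so $\mathbb P(Y\in A\triangle C)\le2\alpha$. Therefore
$$
s\varepsilon-2\alpha s^2+st\big[\Psi(\mathbb E|C|)-\mathbb E|A|\big]\le\Delta .
$$
Choose $s=\varepsilon/(4\alpha)$. The first two terms sum to $\varepsilon^2/(8\alpha)\ge\Delta$, so $\Psi(\mathbb E|C|)\le\mathbb E|A|$. Taking the infimum over $A$ proves Theorem 1. $\square$

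For Corollary 1, order the scores $(-g_X(Y),U)$ lexicographically. Their law has no atoms. The coverage of the calibrated set is therefore distributed as the $j$-th smallest of $N$ uniform variables, where
$$
j=\lceil(N+1)(1-\alpha)\rceil\le N(1-\alpha)+2\le N.
$$
By Hoeffding's inequality, this coverage is below $1-\alpha+\lambda_N$ with probability at least $1-\delta$. In that event the calibrated set is contained in a level set of coverage exactly $1-\alpha+\lambda_N$. Apply Theorem 1 to the latter. $\square$

### A.4 Proof of Theorem 2

We may assume $a\le\omega\le1/2$, since $\Phi(a)=1$ for $a\ge\omega$. Choose $\theta\in(0,1)$ so that $b=\theta\omega$ satisfies $b<a$ and $\Phi(b)>\Phi(a)-\gamma/2$. Since $\alpha<1/2$, we can choose $t\in(0,1)$ with
$$
t(1-a)<\alpha<t(1-b). \tag{3}
$$
Fix $\xi>0$ with $t+2\xi\le1$, small compared with $\gamma$ and with both gaps in (3). All constants in $O(\xi)$ below are absolute. The spike width $w$, and then $\varepsilon_0\le\xi$ and $k_0$, are chosen at the end of Step 4.

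**Step 1: two templates.** We use two pairs $(\nu,p)$ of a rule and a polynomial in $\Pi_n$. Write $u=|\{p>0\}|$ and $v=\nu(\{p>0\})$.

- *Type 1.* Take $\nu=\nu^\omega$. Let $p$ be the product of $(y-y_i)^2$ over the interior nodes, multiplied by $y$ if $n$ is odd. Then $(u,v)=(1,\omega)$.
- *Type 2.* Take $\nu=\nu^e$. Let $p$ be $y-e$ times the product of $(y-y_i)^2$ over the other interior nodes, multiplied by $1-y$ if $n$ is even. Then $(u,v)=(1-e,0)$.

For each type, choose $c>0$ with $|\{p>3c\}|\ge u-\xi$. Spread each atom of $\nu$ uniformly over a short adjacent interval in $[0,1]$. This gives a bounded density $\rho_0$ with $\int_{\{p\ge c\}}\rho_0\le v$.

There is a unique $\pi_0\in\Pi_n$ such that $\rho_0+\pi_0$ has the Lebesgue moments up to order $n$. It tends to zero as the intervals shrink, so we may assume $\|\pi_0\|_\infty\le\xi/4$. Put $\rho=(1-\xi/2)(\rho_0+\pi_0)+\xi/2$. Then $\rho$ is bounded, $\rho\ge\xi/4$, and
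$$
\int\rho\pi=\int\pi\qquad(\pi\in\Pi_n). \tag{4}
$$

Let $\pi^*=t+\delta(p-2c)$, with $\delta>0$ so small that $\|\pi^*-t\|_\infty\le\xi t$. With $\zeta=\delta c$, we have
$$
|\{\pi^*>t+\zeta\}|\ge u-\xi,\qquad\int_{\{\pi^*<t-\zeta\}}\rho\ge1-v-\xi. \tag{5}
$$
Put $f^*=\rho\pi^*$ and $\kappa=\int\varphi(f^*,\pi^*)$. By (4), every nonnegative $\pi\in\Pi_n$ satisfies
$$
\int\varphi(f^*,\pi)=\kappa+\int\rho\,\varphi(\pi^*,\pi). \tag{6}
$$
So $\pi^*$ is the unique optimal polynomial for $f^*$.

**Step 2: the density.** Let $r=3$ if $\mathcal G=\mathcal S$ and $n=1$, and let $r=2$ otherwise. Divide $[0,1]$ into $L=\lfloor k/r\rfloor$ equal periods. Each period is a *spike* of length $w/L$ followed by a *cell* of length $(1-w)/L$.

Assign type 1 to $\lfloor\theta L\rfloor$ cells and type 2 to the rest. On each cell, define $f$ and $g^*$ as $f^*$ and $\pi^*$ composed with the increasing affine map onto $[0,1]$.

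On each spike, let $f=g^*$ be a chord plus a nonnegative bump. The chord joins the adjacent values of $g^*$, and starts from $t$ in the first spike. The bump is:

- a parabola vanishing at both ends if $n\ge2$;
- a symmetric tent vanishing at both ends if $r=3$;
- a constant if $n=1$ and $\mathcal G=\mathcal J$.

By (4), each period has mass at most $t(1+\xi)/L$ before its bump is added. Give each bump mass $\xi/L$. Then divide the mass still needed to reach $1$ equally among the first $\lfloor aL\rfloor$ bumps.

Now $f$ and $g^*$ are densities, and $g^*\in\mathcal G_{n,k}$. For $L\ge2/a$, each period has mass at most $(1+2/a)/L$. So $f$ is bounded above and away from zero by constants independent of $k$. If also $1/L\le\xi$, then
$$
P((a,1])\le(1-a+1/L)(t+2\xi)\le t(1-a)+3\xi\le\alpha-\xi .
$$
This proves property 1.

**Step 3: the spikes use almost all the knots.** Let $g$ satisfy the hypothesis of property 2. Then
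$$
D(f,g)\le D(f,g^*)+\varepsilon_0,\qquad D(f,g^*)=\sum_{\text{cells }I}|I|\,\kappa_I, \tag{7}
$$
where $\kappa_I$ is the value of $\kappa$ for the type of $I$. So $D(f,g)$ is bounded independently of $w$ and $k$. Since $f>0$, each piece of $g$ is a nonnegative polynomial. Below, $o(1)$ refers to $w\to0$ and $k\to\infty$, uniformly in $g$.

Extend each spike except the first by $\sqrt w/L$ on both sides, to obtain an open *window* $W$. The windows are disjoint for small $w$. Call a window *deficient* if it contains fewer than $r$ knots of $g$. We claim that in a deficient window, with $m=L\int_Wg$,
$$
g\le\frac{2m}{\omega\sqrt w}\quad\text{almost everywhere on the spike.} \tag{8}
$$

Take a point $y$ in the spike that is not a knot. If one side of $y$ in $W$ has no knot, apply (Q1) on that side, whose length is at least $\sqrt w/L$. Otherwise $r=3$, $g$ is continuous and piecewise linear, and there is exactly one knot on each side. Each of these knots is an endpoint of a linear segment in $W$ of length at least $\sqrt w/(2L)$. So (Q1) gives the bound at both knots, and hence at $y$. This proves (8).

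Let $\sigma/L$ be the $f$-mass of the spike, so that $\sigma\ge\xi$. Use Jensen's inequality and (8) on the spike, and (1) on the rest of $W$. For small $w$, this gives
$$
\begin{aligned}
L\int_W\varphi(f,g)&\ge\sigma\log\frac{\sigma\omega}{2m\sqrt w}+\frac m2-L\,P(W)\\
&\ge\xi\log\frac{\omega}{2\sqrt w}-2-\frac4a .
\end{aligned}
$$
The second line uses $\sigma\log(\sigma/m)+m/2\ge0$, which follows from (1), and the fact that $W$ lies within two periods.

The right side tends to infinity as $w\to0$. By (7), the number $j$ of deficient windows therefore satisfies $j/L=o(1)$. There are fewer than $r(L+1)$ interior knots, and at least $r(L-1-j)$ lie in windows. So at most $r(j+2)$ lie outside the windows.

The *core* of a cell is what remains after deleting length $\sqrt w/L$ at each end. Cores are disjoint from windows. Hence $g$ is a single polynomial on the core of every cell, except for cells of total length $o(1)$.

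**Step 4: the fit is close to $g^*$.** A rescaled core is $[\tau,1-\tau]$, with $\tau=\sqrt w/(1-w)$. For $\pi\in\Pi_n$ nonnegative there, put
$$
J_\tau(\pi)=\int_\tau^{1-\tau}\varphi(f^*,\pi).
$$
There is $c_0>0$, depending only on the templates, such that uniformly in $\pi$,
$$
J_\tau(\pi)\ge\kappa+c_0\mathbf 1\{\|\pi-\pi^*\|_\infty\ge\zeta\}-o(1). \tag{9}
$$

To see this, let $\tau_i\to0$ with $J_{\tau_i}(\pi_i)$ bounded. By (1), the $\pi_i$ are bounded in $\Pi_n$. Any subsequential limit $\pi$ is nonnegative on $[0,1]$, and Fatou's lemma gives $\liminf J_{\tau_i}(\pi_i)\ge J_0(\pi)$ along that subsequence. By (6), $J_0(\pi)\ge\kappa$, with strict inequality unless $\pi=\pi^*$. Applying this to sequences that attain the lower limit as $\tau\to0$, with and without the constraint $\|\pi_i-\pi^*\|_\infty\ge\zeta$, proves (9).

Call a cell *good* if $|g-g^*|<\zeta$ almost everywhere on its core. Sum (9), weighted by cell length, over the cells on whose core $g$ is a single polynomial. Comparing with (7) shows that the cells that are not good have total length at most $\varepsilon_0/c_0+o(1)$.

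Let $E$ be the part of the cells lying outside the good cores. On cells, $f$ is bounded by a constant depending only on the templates. We can therefore fix $w\le\xi$ and $\varepsilon_0\le\xi$ small enough, and $k_0$ large enough, that $|E|\le\xi$ and $P(E)\le\xi$.

**Step 5: the level sets.** Let $C_0=\{g\ge t\}$. On good cores, $C_0$ contains $\{g^*>t+\zeta\}$ and avoids $\{g^*<t-\zeta\}$, up to null sets. By (5) and $\pi^*\ge t(1-\xi)$,
$$
|C_0|\ge\theta+(1-\theta)(1-e)-O(\xi)=\Phi(b)-O(\xi)\ge\Phi(a)-\gamma,
$$
$$
1-P(C_0)\ge t(1-\theta\omega)-O(\xi)>\alpha+\xi .
$$
The last inequality uses (3).

A level set with threshold at least $t$ is contained in $C_0$, so its coverage is below $1-\alpha-\varepsilon_0$. Every other level set contains $C_0$. This proves property 2. $\square$

### A.5 Proof of Theorem 3

**The density.** Put $v=4\exp(-H_0)$ and $\beta=\sqrt{MH_0/(4\alpha k)}\le1$. Divide $[0,1/4]$ into $k-1$ equal windows. In each window, mark a fraction $v$ at one end. Alternate the ends, using the left end in the last window. Let $S$ be the marked set, so that $|S|=v/4$.

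Divide $V=[1/4,3/4]$ into $2M$ equal intervals. Let $\chi$ alternate between $+1$ and $-1$ on them, starting with $+1$. Define
$$
f=F\text{ on }S,\qquad f=2\alpha(1+\beta\chi)\text{ on }V,\qquad f=2\alpha\text{ elsewhere},
$$
where $F=4\mu/v$ and $\mu=1-2\alpha(1-v/4)\in[1/2,1]$. This is a density bounded by $\exp(H_0)$, so $H\le H_0$.

Let $g^*$ equal $F$ on $S$ and $2\alpha$ elsewhere. It has one jump in each window and no others, so $g^*\in\mathcal J_{0,k}$. Its loss comes entirely from $V$.

**The unique optimum.** On an interval $I$, the best constant is the mean $\bar f_I$. It improves on the constant $c$ by $|I|\varphi(\bar f_I,c)$.

The mean of $f$ on a window is at most $4$. Counting only the marked part, the loss of the best constant on a window is at least
$$
\frac{\mu}{k-1}\Big(\log\frac F4-1\Big)\ge\frac{H_0-\log8-1}{2(k-1)}>\frac{H_0}{4k}=\frac{\alpha\beta^2}{M}. \tag{10}
$$

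Suppose $g\in\mathcal J_{0,k}$ has $j$ knots in the interior of $V$. Each of the resulting $j+1$ subintervals $I$ of $V$ has $|\int_I\chi|\le\min\{|I|,1/(4M)\}$. By (1), the improvement of $g$ over $g^*$ on $V$ is at most
$$
2\alpha\beta^2\sum_I\frac{(\int_I\chi)^2}{|I|}\le\frac{(j+1)\alpha\beta^2}{2M}.
$$
For $j\ge1$ this is at most $j\alpha\beta^2/M$. But at least $j$ windows then have no interior knot, so (10) shows that $g$ is strictly worse than $g^*$. For $j=0$, the best constant on $V$ is $2\alpha$, and $g^*$ has no loss elsewhere. So $g^*$ is the unique optimum.

**The comparison.** Since $P(S)<1-\alpha$, the level set of coverage $1-\alpha$ randomizes between $S$ and $[0,1]$. Its miscoverage is $2\alpha(1-\mathbb E|C|)$, so $\mathbb E|C|=1/2$.

The set $[0,1/4]\cup\{\chi=1\}$ is a union of $M$ intervals, with length $1/2$ and probability $1-\alpha+\alpha\beta/2$. Shrinking it slightly gives $\mathrm{OPT}_M(1-\alpha+\alpha\beta/4)<1/2$. Finally, $\alpha\beta/4=\frac18\sqrt{\alpha MH_0/k}$. $\square$

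### A.6 Proof of Theorem 4

Fix $x$ with finite loss, and take $A\in\mathcal I_M$. Let $h$ be the density proportional to $g\exp(\lambda\mathbf 1_A)$, with $\lambda=4(P(A)-G(A))$. Hoeffding's lemma gives
$$
D(f,g)-D(f,h)=\lambda P(A)-\log\int g\exp(\lambda\mathbf 1_A)\ge2\big(P(A)-G(A)\big)^2 .
$$
If $\mathcal G=\mathcal J$, then $h\in\mathcal J_{n,k+2M}$.

If $\mathcal G=\mathcal S$, note that $P$ and $G$ both vanish on $\{g=0\}$. By shrinking or deleting intervals of $A$, we may assume that all its endpoints lie in $\{g>0\}$, at an arbitrarily small change in $P(A)$ and $G(A)$. Replace each jump of $h$ by a short linear ramp. This gives members of $\mathcal S_{n,k+4M}$ whose losses converge to $D(f,h)$.

In either case, Lemma 2 yields
$$
2\sup_{A\in\mathcal I_M}\big(P(A)-G(A)\big)^2\le D(f,g)-D(f,\mathcal G_{n,k})+\frac{(4M+3)H_f}{k-2}.
$$
Averaging over $X$ proves the first claim.

For any competitor $A(x)\in\mathcal I_M$, the definition of $\hat A$, the first claim and the Cauchy–Schwarz inequality give
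$$
t\big(\mathbb E|\hat A|-\mathbb E|A|\big)\le\mathbb E\big[G_X(\hat A)-G_X(A)\big]\le(1-\alpha)-\mathbb P(Y\in A)+\sqrt{2\Delta'} .
$$
The right side is nonpositive when $A$ has coverage at least $1-\alpha+\sqrt{2\Delta'}$. $\square$
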